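# Where Triangles Stop Shaping Communities: WCC-Optimal Partitions of Random Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted Community Clustering (WCC) is a triangle-based community metric due to Prat-Pérez, Dominguez-Sal, Brunat and Larriba-Pey. Its linear cohesion property was obtained by comparing two partitions of a dense random graph with one added vertex. We show how far such guarantees extend when all partitions compete and the graph becomes sparse.

We consider random graphs with two equal planted blocks, edge probability $p$ inside the blocks and $\rho p$ between them, for fixed $\rho\in[0,1]$. The following statements hold with high probability. If $\sqrt{\log n/n}\ll p\ll1$, the unique optimum is the planted partition for $\rho<1/\sqrt3$, and a single community for $\rho>1/\sqrt3$. If $n^{-2/3}(\log n)^{1/3}\ll p\ll n^{-1/2}$, every optimum shatters the blocks, even if no edge joins them.

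For $p=n^{-\alpha}$ with $1/2<\alpha<2/3$ and $\alpha\notin\{3/5,4/7,5/9,\dots\}$, we determine the asymptotic value of the optimum. Its leading constant jumps at each excluded exponent. Almost all vertices then lie in optimal communities of size $n^{2-3\alpha+o(1)}$ whose average internal degree tends to an explicit constant between 3 and 4. Hence linear cohesion cannot be strengthened to a guarantee on optimal communities, even in Erdős–Rényi graphs.

## 1. Introduction

A community metric defines communities implicitly, as the parts of a partition with maximum score. Its guarantees are therefore most useful when they describe that partition. These guarantees are hard to obtain, because a natural partition may beat its obvious competitors and still lose to an unexpected one.

Prat-Pérez et al. [1] proposed WCC together with four structural properties. The second one, *linear community cohesion*, asks that the number of edges needed to join a community be proportional to its size. To verify it, their Theorem 1 models a community as a random graph of fixed density, and compares admitting a new vertex with leaving it alone. They also report experiments in which high WCC goes with dense communities, small cuts and good recovery of a planted partition. This leaves three questions open. When is a random graph really a single community for WCC? When is a planted partition the optimum? And how much cohesion must an optimal community have?

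Our first contribution locates the range in which WCC recovers two equal planted blocks, up to a factor $\sqrt{\log n}$ in the degree. For sublinear degrees well above $\sqrt{n\log n}$, recovery is exact if the mixing factor is below $1/(1+\sqrt3)$, and the blocks are merged if it is above. For degrees well below $\sqrt n$ and well above $(n\log n)^{1/3}$, recovery fails at every mixing factor, including zero.

Our second and main contribution describes what the optimum does when it shatters. For $p=n^{-\alpha}$ with $1/2<\alpha<2/3$, outside an explicit sequence of critical exponents, we find the optimal score and the size, edge count and triangle count of typical optimal communities.

Finally, we obtain a tight limit on cohesion. In any graph, a large optimal community that contains a triangle has average internal degree at least $3-o(1)$. Erdős–Rényi graphs show that the constant 3 cannot be raised.

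Section 2 reviews earlier work. Section 3 states the results, and Section 4 compares them with what is known for other metrics. Section 5 concludes. The proofs are in the appendices.

## 2. Related Work

WCC was introduced in [1] and underlies parallel, distributed and overlapping community detection algorithms [2, 4, 5]. The closest theoretical work is [1] and its journal version [3]. The theorems of [1] each compare two or three prescribed partitions. As we recall it, [3] also estimates a detectability threshold in a two-block model by comparing the scores of prescribed partitions. We credit that question to [3], and we do not use its calculation. We know of no published result that determines the maximum of WCC over all partitions of a random graph.

For modularity, the corresponding questions are well studied. McDiarmid and Skerman [6] showed that the modularity of $G(n,p)$ has order $(np)^{-1/2}$ for $1/n\le p\le0.99$. Bickel and Chen [7] studied the consistency of modularity-type objectives in block models. Our Theorem 1 follows their strategy of first locating the optimum approximately and then excluding small perturbations. Bhamidi et al. [8] recently studied the modularity landscape of the block model. Tsourakakis, Pachocki and Mitzenmacher [9] analyzed another triangle-based objective, triangle conductance, in a planted model.

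Our upper bound uses the counting of edge-disjoint subgraphs of Erdős and Tetali [10]. The matching construction uses the spread theorem of Frankston, Kahn, Narayanan and Park [11]. The idea of spacing additional connections evenly, so that no subgraph is too dense, comes from the balanced graphs of Ruciński and Vince [12].

## 3. Weighted Community Clustering of Random Graphs

### 3.1 Problem Formalization

Fix $\rho\in[0,1]$, and let $n$ be even. The random graph $G(n,p,\rho)$ has vertex set $V=V_1\cup V_2$, with two *blocks* of size $n/2$. Edges appear independently, with probability $p$ inside a block and $\rho p$ between the blocks. The case $\rho=1$ is the Erdős–Rényi graph. The expected degree and the expected number of triangles at a vertex are asymptotic to

$$d=\frac{(1+\rho)np}{2}\qquad\text{and}\qquad\lambda=\frac{(1+3\rho^2)n^2p^3}{8}.$$

The *mixing factor*, which is the asymptotic share of edges between the blocks, is $\rho/(1+\rho)$.

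We write *whp* for "with probability tending to 1 as $n\to\infty$". Error terms are uniform over vertices, sets and partitions. Logarithms are natural.

### 3.2 Metric Definition

Let $e(S)$ and $T(S)$ be the numbers of edges and triangles inside $S$. Let $t(x,S)$ count the triangles formed by $x$ and two vertices of $S$, and put $t(x)=t(x,V)$. Let $\Gamma(x)$ be the set of other vertices that share a triangle with $x$. For $x\in S$, the definition in [1] reads

$$WCC(x,S)=\frac{t(x,S)}{t(x)}\cdot\frac{|\Gamma(x)|}{|S\cup\Gamma(x)|-1},\tag{1}$$

with value 0 if $t(x)=0$. For a set $S$ and a partition $\mathcal P$, put

$$W(S)=\sum_{x\in S}WCC(x,S),\qquad WCC(\mathcal P)=\frac1n\sum_{S\in\mathcal P}W(S).$$

The maximum over all partitions is $WCC^*(G)$. A partition that attains it is *optimal*, and its parts are *optimal communities*.

The splitting argument used for bridges in [1] gives a small amount of cohesion in every graph.

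**Proposition 1.** *In any graph, an optimal community $S$ that contains a triangle has average internal degree $2e(S)/|S|\ge 3-3/|S|$.*

### 3.3 Properties of Optimal Partitions

**Recovery.** We begin with graphs in which every edge lies in many triangles.

**Theorem 1.** *Fix $\rho\ne1/\sqrt3$. Suppose that $p\to0$ and $np^2/\log n\to\infty$. Then whp $G=G(n,p,\rho)$ has a unique optimal partition. It is $\{V_1,V_2\}$ if $\rho<1/\sqrt3$, and $\{V\}$ if $\rho>1/\sqrt3$. Moreover,*

$$WCC^*(G)=(1+o(1))\,\frac dn\,\max\Big\{1,\frac{2}{1+3\rho^2}\Big\}.$$

For $\rho=1$, this justifies treating a random graph as one community, as [1] does, at densities far below constant. For planted blocks, the critical mixing factor is $1/(1+\sqrt3)\approx0.366$.

**Shattering.** The lower bound on $p$ in Theorem 1 is best possible up to its logarithmic factor. Recall that the normalized mutual information (NMI) of two partitions is twice their mutual information divided by the sum of their entropies.

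**Theorem 2.** *Fix $\rho\in[0,1]$. Suppose that $\lambda/\log n\to\infty$ and $np^2\to0$. Then whp every optimal partition of $G(n,p,\rho)$ places all but $o(n)$ vertices in communities of size at most $\lambda\sqrt n=o(n)$. Its NMI with $\{V_1,V_2\}$ is $o(1)$.*

The failure is not due to a lack of triangles. Every vertex lies in about $\lambda\to\infty$ of them, and for $\rho=0$ they all respect the blocks.

**The optimal score.** For the remaining results, let $p=n^{-\alpha}$, where $\alpha$ is fixed and

$$\frac{m+2}{2m+3}<\alpha<\frac{m+1}{2m+1}\quad\text{for an integer }m\ge1.\tag{2}$$

These intervals cover $(1/2,2/3)$ except for the *critical exponents* $3/5,4/7,5/9,\dots$. For $j\ge0$ and $0\le\sigma\le1/2$, define

$$h_j(\sigma)=\frac{(2j+1)\alpha-(j+1)\sigma}{1-\sigma}.$$

Also put

$$\kappa=2-3\alpha,\qquad\beta=\frac1{h_m(\kappa)}=\frac{3\alpha-1}{m(5\alpha-2)+4\alpha-2}.$$

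Then $0<\kappa<1/2$ and $\lambda=\Theta(n^\kappa)$.

**Theorem 3.** *Fix $\rho\in[0,1]$ and $\alpha$ satisfying (2), and let $G=G(n,n^{-\alpha},\rho)$.*

*(i) Whp $WCC^*(G)=(3m\beta+o(1))/\lambda$.*

*(ii) For each fixed $\sigma\in(0,\kappa)$, whp the maximum score of a partition into sets of size at most $n^\sigma$ is $(3m/h_m(\sigma)+o(1))/\lambda$.*

The function $h_m$ is strictly decreasing, so each size cap in (ii) loses a constant factor. The ratio $j/h_j(\kappa)$ is strictly increasing in $j$, so the constant in (i) jumps at every critical exponent. For instance, it falls from $2$ to $12/7$ as $\alpha$ increases through $3/5$.

**The shape of optimal communities.** A *0-tile* is an edge. A *$(j+1)$-tile* is obtained from a $j$-tile by joining a new vertex to both ends of one of its edges. Thus a $j$-tile is a 2-tree with $j$ triangles, $j+2$ vertices and $2j+1$ edges.

**Theorem 4.** *Under the assumptions of Theorem 3, whp every optimal partition places all but $o(n)$ vertices in communities $S$ such that:*

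*(i) $|S|=n^{\kappa+o(1)}$;*

*(ii) all but $o(|S|)$ edges inside $S$ are covered by $(\beta+o(1))|S|$ edge-disjoint $m$-tiles in $S$;*

*(iii) $T(S)=(m\beta+o(1))|S|$, and the average internal degree is $2(2m+1)\beta+o(1)$.*

*The constant $2(2m+1)\beta$ lies strictly between 3 and 4.*

This explains the jumps: at each critical exponent, the optimal communities switch to tiles of another size. As $\alpha$ increases to $2/3$, we have $m=1$ and $\beta\to1/2$, so the constant tends to 3. This gives the following.

**Corollary 1.** *For every $\varepsilon>0$ there are $\alpha,c>0$ such that whp every optimal partition of $G(n,n^{-\alpha})$ places all but $o(n)$ vertices in communities that contain triangles, have at least $n^c$ vertices, and have average internal degree below $3+\varepsilon$.*

Proposition 1 is therefore asymptotically tight. This does not contradict Theorem 1 of [1], which concerns one insertion at fixed density. It shows that no lower bound on internal degree that grows without limit with the community size can hold for optimal communities.

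### 3.4 Examples

The table lists the limits in Theorems 3 and 4 for several exponents. They do not depend on $\rho$.

| $\alpha$ | Triangles per tile | Size exponent $\kappa$ | $\lambda\cdot WCC^*$ | Average internal degree |
|---|---|---|---|---|
| 13/20 | 1 | 1/20 | 57/37 | 114/37 ≈ 3.08 |
| 5/8 | 1 | 1/8 | 21/13 | 42/13 ≈ 3.23 |
| 7/12 | 2 | 1/4 | 27/13 | 45/13 ≈ 3.46 |
| 9/16 | 3 | 5/16 | 99/43 | 154/43 ≈ 3.58 |

For example, take two disjoint random graphs with $p=n^{-7/12}$. The degrees have order $n^{5/12}$. The optimum cuts the graphs into pieces of size $n^{1/4+o(1)}$, whose members keep about 3.46 neighbors on average.

## 4. Comparison with Other Metrics

For fixed $\rho<1$, the blocks can be recovered exactly once the degree is a large enough multiple of $\log n$ [13, 14]. Theorem 2 shows that exact maximization of WCC still fails at degrees just below $\sqrt n$. A better optimizer cannot repair this, because the failure belongs to the objective.

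In the setting of Theorem 3, the planted partition has NMI 1 and, by (1), score $O(\lambda/n)$. Every optimal partition has NMI $o(1)$, but its score is larger by a factor $\Omega(n/\lambda^2)=\Omega(n^{6\alpha-3})$. So the agreement between the WCC and NMI rankings observed in [1] does not extend to these graphs.

The same holds for conductance and modularity. All degrees are $(1+o(1))d$ whp, so by Theorem 4 almost all edges incident to a typical optimal community leave it. Only an $o(1)$ share of all edges lies inside communities, and hence every optimal partition has modularity at most $o(1)$.

## 5. Conclusions and Future Work

In the ranges studied here, the global optimum of WCC changes near degree $\sqrt n$. Above that scale it keeps random blocks whole. Below it, the optimum shatters them, and at noncritical exponents the pieces have polynomial size and bounded average degree.

The results are asymptotic and concern graphs with vanishing clustering coefficient. They limit what can be proved about WCC, and do not dispute its measured performance on social networks. We leave open the critical exponents, the case $\rho=1/\sqrt3$ of Theorem 1, and the window between $p\asymp n^{-1/2}$ and $p\asymp\sqrt{\log n/n}$.

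## Appendix A. Proof of Proposition 1

Suppose that $S$ splits into nonempty sets $A$ and $B$, that $A$ contains a triangle $xyz$, and that no triangle inside $S$ meets both sets. Replacing $S$ by $A$ and $B$ preserves every numerator in (1) and increases no denominator.

A vertex $b\in B$ cannot be adjacent to both $x$ and $y$, so we may assume $b\notin\Gamma(x)$. Then the score of $x$ strictly increases, which contradicts optimality.

Hence we can start from one triangle and exhaust $S$ by adding triangles that each contain both an old and a new vertex. Each step adds one vertex and two edges, or two vertices and three edges. Therefore $e(S)\ge\frac32(|S|-1)$. ∎

## Appendix B. Proof of Theorem 1

Write $N(x)$ for the neighborhood of $x$, and put $d(x)=|N(x)|$ and $d(x,U)=|N(x)\cap U|$.

**Step 1: uniform estimates.** By Chernoff bounds [15], whp each $d(x,V_i)$ is within $o(np)$ of its mean, each pair of vertices has at most $2np^2$ common neighbors, and each edge lies in a triangle. In particular, $\Gamma(x)=N(x)$.

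A sum $X$ of independent indicators with mean $\mu$ satisfies

$$\Pr(|X-\mu|>\varepsilon\mu+y)\le2e^{-\varepsilon y/3}\qquad(0<\varepsilon\le1,\ y>0).$$

For any given $\varepsilon=\varepsilon(n)$, a union bound shows that whp all sets $U$ satisfy

$$|e(U)-\mathbb Ee(U)|\le\varepsilon\,\mathbb Ee(U)+6\varepsilon^{-1}|U|\log n.$$

Taking $\varepsilon=1$ gives

$$e(U)\le p|U|^2+6|U|\log n.\tag{3}$$

Taking $\varepsilon=(\log n/(np^2))^{1/2}$ and using $t(x,U)=e(N(x)\cap U)$ gives

$$t(x,U)=\tfrac p2(a_1^2+a_2^2+2\rho a_1a_2)+o(\lambda),\qquad a_i=d(x,U\cap V_i).\tag{4}$$

Thus $t(x)=(1+o(1))\lambda$. Also, $t(x,V_i)$ is $(1+o(1))n^2p^3/8$ for $x\in V_i$, and $(\rho^2+o(1))n^2p^3/8$ for $x\notin V_i$.

If edges are independent with probabilities at most $p$, and $p\ge\log n/n$, then the adjacency matrix satisfies $\|A-\mathbb EA\|=O(\sqrt{np})$ whp [16, Theorem 5.2]. Hence, for all $U$,

$$\sum_{x\in V}\big(d(x,U)-\mathbb Ed(x,U)\big)^2=O(np|U|).\tag{5}$$

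We assume all these estimates from now on.

**Step 2: small sets.** Let $s=|S|$. By (5), $\sum_{x\in S}d(x,S)^2=O(s^3p^2+snp)$. Apply (3) to each set $N(x)\cap S$ and then to $S$. This gives

$$T(S)=O(s^3p^3+snp^2+s^2p\log n+s\log^2n).$$

The second denominator in (1) is at least $\max\{s-1,d(x)\}$. Consequently,

$$\frac{W(S)}{sd/n}=O\Big(\frac sn+\frac{\log n}{np^2}+\frac{\log^2n}{n^2p^4}\Big)=O(s/n)+o(1).\tag{6}$$

**Step 3: approximate location of the optimum.** For a set $S$, put

$$u=\frac{2|S\cap V_1|}n,\qquad v=\frac{2|S\cap V_2|}n,\qquad g(S)=u^2+v^2+(3\rho^2-1)uv.$$

By (4) and (5), all but $o(n)$ vertices $x\in V_1$ satisfy

$$t(x,S)=\big(u^2+2\rho^2uv+\rho^2v^2+o(1)\big)n^2p^3/8.$$

The symmetric statement holds in $V_2$. Every vertex has $t(x,S)=O(\lambda)$, so summing over $S$ gives

$$3T(S)=\big((u+v)g(S)+o(1)\big)n^3p^3/16.$$

Fix $\delta>0$. If $s\ge\delta n$, the second denominator in (1) is $(1+o(1))s$, because $d=o(n)$. Hence $W(S)=(g(S)+o(1))d/(1+3\rho^2)$.

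In any partition, the sets smaller than $\delta n$ contribute $O(\delta)$ to $\sum g(S)$. By (6), they contribute $(O(\delta)+o(1))d$ to $\sum W(S)$. Letting $\delta\to0$, we obtain, uniformly in $\mathcal P$,

$$n\,WCC(\mathcal P)=\frac d{1+3\rho^2}\Big(\sum_Su_S^2+\sum_Sv_S^2+(3\rho^2-1)\sum_Su_Sv_S+o(1)\Big).$$

Since $\sum u_S=\sum v_S=1$, each of the three sums lies in $[0,1]$. Let $\mathcal Q$ be the partition named in the theorem. It maximizes all three terms at once, which proves the formula for $WCC^*$.

An optimal partition $\mathcal P$ must maximize each term up to $o(1)$. So one of its parts has $u=1-o(1)$ and one has $v=1-o(1)$. These parts are distinct if $3\rho^2<1$ and equal if $3\rho^2>1$. Thus each $Q\in\mathcal Q$ differs in $o(n)$ vertices from a part $S_Q\in\mathcal P$.

**Step 4: exactness.** Put $R_Q=Q\setminus S_Q$, $I_Q=S_Q\setminus Q$ and $a=\sum_Q|R_Q|=o(n)$. If $a=0$, then $\mathcal P=\mathcal Q$. Suppose that $a\ge1$.

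We have $\sum_Q|I_Q|\le a$. The parts other than the $S_Q$ contain at most $a$ vertices in total, so by (6) they contribute $o(ad/n)$ to $\sum W(S)$. If $|U|\le a$, then by (3) at most $2np^2e(U)=o(a\lambda)$ triangles have two or more vertices in $U$.

Write $W(X)$ as a sum over the triangles $\Delta$ inside $X$, with weights

$$\sum_{x\in\Delta}\frac{d(x)}{t(x)\,(|X\cup N(x)|-1)}.$$

For $X=Q$ and for $X=S_Q$, every weight is $(3+o(1))z$, where $z=d/(\lambda|Q|)$. Let $\lambda'=\lambda$ if $\mathcal Q=\{V\}$, and $\lambda'=n^2p^3/8$ otherwise. Then $W(Q)=(1+o(1))z\lambda'|Q|$ and $z\lambda'=\Theta(d/n)$.

Passing from $Q$ to $S_Q$ has three effects, each stated up to an error $o(az\lambda')$.

- The triangles that meet $R_Q$ disappear. The loss is $3z\lambda'|R_Q|$.
- Each size $|X\cup N(x)|$ falls by at most $|R_Q|$. So the weight of a retained triangle grows by a factor at most $1+(1+o(1))|R_Q|/|Q|$. The gain is at most $z\lambda'|R_Q|$.
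- Triangles that meet $I_Q$ appear. The gain is at most $3\rho^2z\lambda'|I_Q|$.

Therefore

$$n\big(WCC(\mathcal P)-WCC(\mathcal Q)\big)\le z\lambda'\Big(-2a+3\rho^2\sum_Q|I_Q|+o(a)\Big).$$

Either $3\rho^2<1$, or $\mathcal Q=\{V\}$ and $I_V$ is empty. In both cases the right side is negative, which contradicts optimality. ∎

## Appendix C. Proof of Theorem 2

Expose the neighborhood of a vertex, and then the edges inside it. Since $\lambda\gg\log n$ and $np\gg\log n$, Chernoff bounds show that whp

$$t(x)=(1+o(1))\lambda\quad\text{for all }x.\tag{7}$$

Fix $\delta>0$. A set of at least $\delta n/4$ vertices in one block spans $\Theta(n\lambda)$ triangles in expectation. The expected number of pairs of triangles that share an edge is $O(n^4p^5)=o(n\lambda)$. By Janson's inequality [15], the set is triangle-free with probability $e^{-\Omega(n\lambda)}=o(2^{-n})$. So whp every set of at least $\delta n/2$ vertices contains a triangle.

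Let $U$ be the union of the parts larger than $\lambda\sqrt n$ in an optimal partition. Since $|\Gamma(x)|\le2t(x)$, every vertex of $U$ has score $O(n^{-1/2})$. This is $o(1/\lambda)$, because $\lambda=o(\sqrt n)$.

If $|U|\ge\delta n$, we can greedily find at least $\delta n/6$ vertex-disjoint triangles in $U$. Make them communities, and make the rest of $U$ singletons. A vertex $x$ in one of these triangles scores exactly $1/t(x)$. The total score of $U$ rises from $o(n/\lambda)$ to $\Omega(n/\lambda)$, a contradiction. Hence $|U|=o(n)$.

The entropy of the optimal partition is therefore at least $(1-o(1))\log(\sqrt n/\lambda)$, which tends to infinity. Its mutual information with $\{V_1,V_2\}$ is at most $\log2$. So the NMI is $o(1)$. ∎

## Appendix D. Proof of Theorem 3

Throughout, $C$ denotes constants independent of $n$. We can write

$$h_j(\sigma)=j+1-\frac{(j+1)-(2j+1)\alpha}{1-\sigma}.$$

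By (2), $0<(m+1)-(2m+1)\alpha<1/(2m+3)\le1/5$. So on $[0,1/2]$ the function $h_m$ is strictly decreasing, and

$$m+\tfrac35<h_m(\sigma)<m+1.\tag{8}$$

Moreover, $h_j$ is affine in $j$, which gives

$$h_j(\sigma)=\tfrac jm\,h_m(\sigma)+\big(1-\tfrac jm\big)h_0(\sigma),\qquad\text{where }h_0(\sigma)\ge2\alpha-1>0.\tag{9}$$

We use the following first moment bound [10]. Suppose that several families of potential subgraphs have expected counts $\mu_j$ in $G$. Then the probability that $G$ contains $N_j$ members of the $j$th family for every $j$, all edge-disjoint, is at most

$$\prod_j\mu_j^{N_j}/N_j!.\tag{10}$$

### D.1 Reduction to counting triangles

Estimate (7) holds. Since $n^2(np^2)^K\to0$ for a large constant $K$, whp no edge lies in more than $K$ triangles. Then $2t(x)/K\le|\Gamma(x)|\le2t(x)$. By (1),

$$W(S)\le(3+o(1))\,T(S)/\lambda,\quad\text{with asymptotic equality if }|S|=o(\lambda).\tag{11}$$

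Also $W(S)\le6T(S)/(|S|-1)$ for $|S|\ge2$.

Put $\varepsilon=(\log n)^{-1/2}$. Call $S$ *moderate* if $|S|\le n^{\kappa+\varepsilon}$.

**Lemma 1.** *Whp every set $S$ that is not moderate has $W(S)=o(|S|/\lambda)$.*

*Proof.* Let $s=|S|$ and $y=\lceil2s^3p^3+2s\log n\rceil$. By (10), the probability that $S$ contains $y$ edge-disjoint triangles is at most $(e/12)^y\le n^{-2s}$. So whp no set does.

Every triangle inside $S$ shares an edge with a member of a maximal edge-disjoint family. Hence $T(S)\le3Ky$, and

$$W(S)/s=O(np^3+(\log n)/s).$$

Both terms are $o(1/\lambda)$, because $\lambda np^3=O(n^{3-6\alpha})$ and $\lambda(\log n)/s=O(n^{-\varepsilon}\log n)$. ∎

### D.2 The upper bound

Call a triangle *bad* if it lies in an $(m+1)$-tile of $G$, or in a $j$-tile with $j\le m$ that is not an induced subgraph of $G$. Let $b(S)$ count the bad triangles inside $S$. By (2),

$$\mathbb E\,b(V)=O\Big(n^{m+3-(2m+3)\alpha}+\sum_{j=1}^m n^{j+2-(2j+2)\alpha}\Big)=o(n).$$

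So $b(V)=o(n)$ whp.

**Lemma 2.** *The edges inside any set $S$ can be partitioned into tiles with at most $m$ triangles each, so that every triangle inside $S$ that is not bad lies in one of the tiles.*

*Proof.* Group the triangles inside $S$ into classes, namely the connected components of the relation of sharing an edge. Different classes use disjoint sets of edges.

Suppose that a class contains a triangle that is not bad. Starting from this triangle, grow a tile inside $S$ for as long as possible. The final tile has at most $m$ triangles and is induced. If a triangle inside $S$ shares an edge with the tile, then by maximality its third vertex is in the tile, and so the whole triangle is. Thus the triangles of the tile are exactly those of the class.

Take one tile for each such class, and take all remaining edges as 0-tiles. ∎

Fix such a decomposition for every $S$, with $N_j(S)$ tiles having $j$ triangles. Put

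$$T'(S)=\sum_{j\le m}jN_j(S),\qquad M(S)=\sum_{j<m}N_j(S).$$

Then $T'(S)\le T(S)\le T'(S)+b(S)$.

**Lemma 3.** *Whp every set $S$ of size $s=n^\sigma$, with $0\le\sigma\le1/2$, satisfies*

$$h_m(\sigma)\,T'(S)+(2\alpha-1)M(S)\le(1+\varepsilon)ms.\tag{12}$$

*Proof.* The expected number of $j$-tiles inside $S$ is at most

$$Cs^{j+2}p^{2j+1}=Cs\,n^{-(1-\sigma)h_j(\sigma)}.$$

Sum (10) over all vectors $(N_0,\dots,N_m)$ with $\sum_jN_jh_j(\sigma)>(1+\varepsilon)s$. The probability that $S$ contains edge-disjoint tiles with such counts is at most

$$n^{-(1-\sigma)(1+\varepsilon)s}\,e^{C(m+1)s}.$$

There are at most $(en/s)^s=e^sn^{(1-\sigma)s}$ sets of size $s$. So the probability that some set contains such tiles is at most

$$\sum_{s\ge1}\big(e^{1+C(m+1)}n^{-\varepsilon/2}\big)^s=o(1).$$

Hence whp $\sum_jN_j(S)h_j(\sigma)\le(1+\varepsilon)s$ for all these sets. Multiply by $m$ and apply (9). ∎

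For large $n$, a moderate set has $\sigma\le\kappa+\varepsilon\le1/2$, and so $h_m(\sigma)\ge1/\beta-o(1)$. Lemma 3 therefore gives a sequence $\theta=\theta(n)\to0$, with $\theta\ge0$, such that

$$T'(S)\le(m\beta+\theta)|S|\quad\text{for every moderate }S.\tag{13}$$

Combine (11), Lemma 1 and $b(V)=o(n)$. For every partition $\mathcal P$,

$$\frac{\lambda n}3\,WCC(\mathcal P)\le\sum_{S\in\mathcal P\text{ moderate}}T'(S)+o(n).\tag{14}$$

Together with (13), this proves the upper bound in (i). If all parts have size at most $n^\sigma$ for a fixed $\sigma<\kappa$, Lemma 3 gives $T'(S)\le(1+\varepsilon)m|S|/h_m(\sigma)$. This proves the upper bound in (ii).

### D.3 The lower bound

We use the following form of the spread theorem.

**Spread theorem** [11, Theorems 1.1 and 1.6]. *There is an absolute constant $K_0$ with the following property. Let $F$ be a random set of edges of $K_N$ such that $\Pr(J\subseteq F)\le q^{|J|}$ for every edge set $J$. If $K_0q\log N\le1$, then $G(N,K_0q\log N)$ contains a possible value of $F$ with probability at least $1/2$.*

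For an edge set $J$, let $r(J)$ be the number of edges in a spanning forest of $J$.

**Lemma 4.** *Relabel a graph with $\nu$ vertices and maximum degree at most $D$ by a uniformly random permutation. The result contains a given edge set $J$ with probability at most $(2eD/\nu)^{r(J)}$.*

*Proof.* Ignore isolated vertices, and suppose that $J$ has $v$ vertices and $c$ components. Then $c\le\nu/2$ and $r(J)=v-c$. Write $(\nu)_c$ for the falling factorial. Choosing the image of one root in each component, and then following a spanning forest, shows that at most $(\nu)_cD^{v-c}$ injections map $J$ into the graph. The number of all injections is

$$(\nu)_c\,(\nu-c)_{v-c}\ge(\nu)_c\,\big(\nu/(2e)\big)^{v-c}.\qquad∎$$

**Lemma 5.** *Fix $\sigma\in(0,\kappa)$ and $0<\xi<m+1-h_m(\sigma)$, and let $N=n/2$. Whp $G(N,n^{-\alpha})$ contains $(1-o(1))N/(m+1-\xi)$ edge-disjoint $m$-tiles whose union has no component with more than $n^\sigma$ vertices.*

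*Proof.* **Parameters.** Put $k=m+2$, the number of vertices of an $m$-tile. By (8), $\xi<2/5<(k-1)/(k+1)$. So there is $\zeta\in(0,1)$ with

$$\xi=\frac{(k-1)\zeta}{k+\zeta}.$$

Choose an integer $L$ with $\xi+1/L<m+1-h_m(\sigma)$, and define $\alpha'$ by

$$(2m+1)\alpha'=m+1-(1-\sigma)(\xi+1/L).\tag{15}$$

Then $\alpha'>\alpha>1/2$.

**Construction.** A *chain* consists of copies $B_1,\dots,B_\ell$ of a fixed $m$-tile. Consecutive copies share exactly one vertex, and all other pairs are disjoint. The chain has $s=(k-1)\ell+1$ vertices.

Since $k\ge3$, each $B_i$ has a vertex that lies in no other copy. *Mark* one such vertex whenever $\lfloor\zeta i\rfloor>\lfloor\zeta(i-1)\rfloor$. The marked vertices are pairwise nonadjacent, and any $a$ consecutive tiles contain at most $\zeta a+1$ of them. Take $\ell$ maximal subject to $s\le n^\sigma$ and $k\mid\lfloor\zeta\ell\rfloor$. Then $s=n^\sigma-O(1)$.

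Build a random graph on $N$ vertices in three stages. In stages 2 and 3, use independent uniformly random bijections.

1. Choose $\lfloor N/s\rfloor$ disjoint sets of size $s$ uniformly at random. Call them *cells*.
2. Place a copy of the marked chain on each cell.
3. On the marked vertices of each cell, place $\lfloor\zeta\ell\rfloor/k$ vertex-disjoint copies of the $m$-tile. Call these copies *links*.

All tiles are edge-disjoint. Each vertex lies in at most two tiles, and two tiles share at most one vertex. The number of tiles in a cell is

$$\ell+\frac{\lfloor\zeta\ell\rfloor}k=(1+o(1))\frac{(k+\zeta)s}{k(k-1)}=(1+o(1))\frac s{m+1-\xi}.$$

Let $H$ be the graph whose nodes are the tiles, with two tiles adjacent if they share a vertex. The chains are paths in $H$. Each link has $k$ neighbors, all of them chain tiles, and each chain tile is adjacent to at most one link.

Delete every link that lies on a cycle of $H$ of length at most $L$. Every cycle contains a link, so no such cycle survives. Let $F$ be the union of the remaining tiles.

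**Few links are deleted.** Condition on the first two stages, and fix a cell. A cycle of length at most $L$ through $g$ links is determined by $g$ short segments of the chain and the order in which their ends are joined. There are $O(s^g)$ choices. Each choice requires $g$ prescribed disjoint pairs of marked vertices to lie in common links. By Lemma 4, applied to a disjoint union of copies of $K_k$, this has probability $O(s^{-g})$.

So the expected number of deleted links is $O(1)$ per cell. By Markov's inequality, there is an event $\mathcal E$ of probability at least $1/2$ on which only $O(N/s)=o(N)$ links are deleted. On $\mathcal E$, the graph $F$ has the properties required by the lemma.

**Containment probabilities.** Fix a nonempty edge set $J$. If $J\subseteq F$, then $J$ splits into a set $J_1$ of chain edges and a set $J_2$ of edges of surviving links. Fix a split that occurs with positive probability.

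Apply Lemma 4 at each stage, conditionally on the earlier stages. At stage 1, apply it to the disjoint union of cliques on the cells. At stages 2 and 3, apply it separately in each cell, where the graphs have bounded degree and $\Theta(s)$ vertices. The probability that $J\subseteq F$ with this split is at most

$$(Cs/N)^{r(J)}(C/s)^{r(J_1)+r(J_2)}\le C_1^{|J|}n^{-\varphi},$$

where $C_1$ is a constant and

$$\varphi=(1-\sigma)r(J)+\sigma\big(r(J_1)+r(J_2)\big).$$

We claim that $\varphi\ge\alpha'|J|$.

**Reduction to whole tiles.** Consider an outcome that realizes the split. Let $f$ be the number of tiles that contain an edge of $J$, and let $J^*$ be their union. For each such tile $B$, put $r_B=r(J\cap B)$, so that $1\le r_B\le m+1$. Let $y=\sum_B(m+1-r_B)$. We have three relations.

- Every cycle in a chain lies in one tile, and the links are vertex-disjoint. So $r(J_1)+r(J_2)=\sum_Br_B=(m+1)f-y$.
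- A subgraph of a tile on $v\ge2$ vertices has at most $2v-3$ edges. Applying this to components gives $|J|\le\sum_B(2r_B-1)=(2m+1)f-2y$.
- Adding $y$ edges makes every $J\cap B$ a connected spanning subgraph of $B$. So $r(J)\ge r(J^*)-y$.

On substitution, $y$ has coefficient $2\alpha'-1>0$ and can be dropped. Thus

$$\varphi-\alpha'|J|\ge(1-\sigma)r(J^*)+\sigma(m+1)f-\alpha'(2m+1)f.\tag{16}$$

**Counting cycles.** Let $H^*$ be the subgraph of $H$ induced by these $f$ tiles. Suppose that it has $w$ edges and $c$ components. Then $J^*$ has $kf-w$ vertices and $c$ components, so

$$r(J^*)=(m+1)f-z,\qquad z=w-f+c.$$

Here $z$ is the cyclomatic number of $H^*$.

Take a component of $H^*$. Suppose that it has $g$ links, $i$ edges incident to links, and $a$ chain tiles forming $u$ maximal runs of consecutive tiles. Its number of edges minus its number of nodes is $i-u-g$. We have $i\le kg$, and the spacing of the marks gives $i\le\zeta a+u$. Hence

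$$i-u-g\le\min\{\zeta a-g,\ (k-1)g\}\le\frac{k-1}{k+\zeta}(\zeta a-g)+\frac{1+\zeta}{k+\zeta}(k-1)g=\xi(a+g).$$

If the component is a tree, it contributes 0 to $z$. Otherwise it has more than $L$ nodes, and it contributes at most $\xi(a+g)+1\le(\xi+1/L)(a+g)$.

Therefore $z\le(\xi+1/L)f$. By (15), the right side of (16) is nonnegative, which proves the claim.

**Conclusion.** There are at most $2^{|J|}$ splits of $J$. So

$$\Pr(J\subseteq F\mid\mathcal E)\le q^{|J|},\qquad q=4C_1n^{-\alpha'}.$$

Since $\alpha'>\alpha$, we can couple $G(N,n^{-\alpha})$ to contain $\lceil\log n\rceil$ independent copies of $G(N,K_0q\log N)$. Apply the spread theorem to $F$ conditioned on $\mathcal E$. Whp one of these copies contains a graph with the required properties. ∎

Now apply Lemma 5 inside each block. Take the components of the resulting union of tiles as communities, and make all other vertices singletons. Each community has size at most $n^\sigma=o(\lambda)$. Together they contain at least $(1-o(1))mn/(m+1-\xi)$ triangles. By (11), the score is at least

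$$\frac1\lambda\Big(\frac{3m}{m+1-\xi}-o(1)\Big).$$

Letting $\xi$ increase to $m+1-h_m(\sigma)$ proves the lower bound in (ii). Letting $\sigma$ then increase to $\kappa$ proves the lower bound in (i). ∎

## Appendix E. Proof of Theorem 4

Let $\mathcal P$ be optimal. For $S\in\mathcal P$, define

$$D(S)=(m\beta+\theta)|S|-T'(S)\,\mathbf 1[S\text{ is moderate}].$$

By (13), $D(S)\ge0$. By (14), Theorem 3(i) and $b(V)=o(n)$,

$$\sum_{S\in\mathcal P}\big(D(S)+b(S)\big)\le\eta n$$

for a sequence $\eta=\eta(n)\to0$. Hence all but at most $\sqrt\eta\,n$ vertices lie in communities with $D(S)+b(S)\le\sqrt\eta\,|S|$.

Let $S$ be such a community. For large $n$ it is moderate, and

$$T'(S)=(m\beta+o(1))|S|,\qquad b(S)=o(|S|).$$

Write $|S|=n^\sigma$. Dividing (12) by $|S|$ gives

$$m\,\frac{h_m(\sigma)}{h_m(\kappa)}+(2\alpha-1)\frac{M(S)}{|S|}\le m+o(1).$$

Since $\sigma\le\kappa+\varepsilon$, the first term is at least $m-o(1)$. It follows that $M(S)=o(|S|)$ and $h_m(\sigma)=h_m(\kappa)+o(1)$. The function $h_m$ is continuous and strictly decreasing on $[0,1/2]$, so $\sigma=\kappa+o(1)$. This proves (i).

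From $M(S)=o(|S|)$ and the value of $T'(S)$, we get $N_m(S)=(\beta+o(1))|S|$. The smaller tiles contain $o(|S|)$ edges in total, which proves (ii). Hence $e(S)=((2m+1)\beta+o(1))|S|$. Also $T(S)=T'(S)+o(|S|)$, which proves (iii).

Finally, (8) gives

$$3\le\frac{2(2m+1)}{m+1}<2(2m+1)\beta<\frac{2(2m+1)}{m+3/5}<4.\qquad∎$$
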